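# Combining Imperfect Scores of Hypothesised Behaviours: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that meets an unfamiliar partner can hypothesise several behaviours, or types, and score each of them against the observed actions. Albrecht, Crandall and Ramamoorthy suggested combining imperfect scores in order to approach a perfect one. We determine what this can achieve when the goal is to select an accurate type and no type need be correct. The error of a type is its total variation distance from the true behaviour, averaged along the interaction, and some type has error at most a known $\varepsilon$. A rule learns about the types only through the rankings produced by $r$ scores, each of which evaluates one type at a time. For a fixed number of types, a fixed failure probability of at most $1/10$, $r$ above a constant, and a long enough interaction, the smallest error that a privately randomised rule can guarantee is of order $\varepsilon+\sqrt{\varepsilon}\,r^{-1/4}$. The upper bound holds against arbitrary adaptive behaviours, with constants independent of the number of actions. It is attained by a vote among subsampled likelihoods which are corrected by simulated actions. The lower bound holds for all scores, already with two types and two actions. Randomisation is essential: for fixed $\varepsilon$ and a fixed action set, $o(T)$ deterministic scores over $T$ rounds give asymptotically the same guarantee as the best single additive score.

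## 1. Introduction

A common way to reason about another agent is to write down several behaviours it might have and to let the observations decide between them. In game theory, this idea underlies rational learning (Kalai and Lehrer, 1993). In artificial intelligence, it is known as the *type-based method*, and Albrecht et al. (2016) studied how its beliefs relate to the truth. Their posteriors and their hypothesis test share one feature: each type is assessed on its own, by a number computed from its predictions and the history. We call such a number a *score*.

Albrecht et al. call a score perfect if only the true behaviour maximises it in expectation. They propose to approximate a perfect score by combining imperfect ones, and they ask whether perfect scores are feasible or necessary. If one of the types is exactly right, strictly proper scoring rules answer this question along the path of play (Gneiting and Raftery, 2007). However, hypothesised types are rarely exactly right.

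Suppose that the best type misses the true action probabilities by $\varepsilon$ on average. The natural counterpart of perfection is then to select a type with error $O(\varepsilon)$. For independent, identically distributed data, this is achieved by tests which inspect two hypotheses jointly (Yatracos, 1985). Can scores do the same? If one score cannot, how much does each further score help? And how should the scores be designed and combined?

The present article answers these questions for rules which see the rankings produced by $r$ scores. The scores may be arbitrary, randomised and chosen adaptively, and the rankings may be combined in any way. After discussing related work in Section 2 and stating the model and main result in Section 3, we make the following contributions:

- **Section 4** constructs a randomised likelihood under which a correct type wins a pairwise comparison at least as often as it loses. For $K$ types, failure probability $\delta$, known $\varepsilon$, $r\ge C\log(K/\delta)$ and a long enough interaction, a vote among $r$ such scores selects a type with error $O(\varepsilon+\sqrt\varepsilon\,(\log(K/\delta)/r)^{1/4})$.

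- **Section 5** proves a lower bound of the same form, with $\log(1/\delta)$ in place of $\log(K/\delta)$, for all rules and all $\delta\le 1/10$. For fixed $K$ and $\delta$, the number of scores required for error $O(\varepsilon)$ is therefore $\Theta(\varepsilon^{-2})$.

- **Section 6** shows that deterministic scores do not accumulate in this way. For $m$ actions and fixed $\varepsilon$, any $o(T)$ of them are asymptotically no better than the best single additive score, whose guarantee is of order $\min\{1,\sqrt{\varepsilon\log m}\}$.

Section 7 concludes and lists open questions.

## 2. Related Work

### 2.1. Testing and Scoring Behaviours

A single forecaster cannot be meaningfully tested without restrictions on the truth (Sandroni, 2003), whereas comparative tests can succeed if one forecaster knows the truth (Al-Najjar and Weinstein, 2008; Feinberg and Stewart, 2008). We study the comparative problem when no forecaster knows it.

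Two works are closest to our question. Aiyer et al. (2026) formalise the evaluation of generative models by scores. They show that total variation can be evaluated up to a factor of 3 by comparing two models jointly, but up to no constant factor by the log-likelihood. Błasiok et al. (2023) show that the joint law of predictions and outcomes determines the distance from calibration only up to a quadratic gap, which resembles our barrier for one score. Neither work treats combinations of scores, and we know of no earlier bounds on accuracy as a function of their number.

### 2.2. Robust Selection and Communication

Robust selection among distributions is classically based on pairwise tests (Yatracos, 1985; Devroye and Lugosi, 2001; Baraud et al., 2017). For independent, identically distributed data, the optimal approximation factor is 3, or 2 if the output may lie outside the given set (Bousquet et al., 2019). Kale et al. (2026) attain the factor 2 with optimal sample size. These methods need joint access to the hypotheses, which is the resource we limit.

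Our upper bound uses voting over subsamples, as in median-of-means tournaments (Lugosi and Mendelson, 2020). It contrasts observed with simulated actions, as does the test of Albrecht et al. (2016), and it couples the simulations through shared random points, as in correlated sampling (Holenstein, 2007).

Our lower bound is a reduction to a theorem of Hadar et al. (2019), which is related to the Gap-Hamming bound of Chakrabarti and Regev (2012). Section 6 adapts the zero-rate argument of Shalaby and Papamarcou (1992) and uses a martingale of Neyman (2013).

## 3. Model and Main Result

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 3.1. Types and Errors

We observe another agent with finite action set $A$, $|A|=m\ge2$, in rounds $t=0,\dots,T-1$. Let $H^t$ be the history before round $t$. A *type* is any map from histories to the set $\Delta(A)$ of distributions over $A$.

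Given $H^t$, the agent draws its action $a_t$ from $p_t=\theta^+(H^t)$, where the true type $\theta^+$ is unknown and unrestricted. We hypothesise types $\theta_1,\dots,\theta_K$, with predictions $q_t^k=\theta_k(H^t)$. States and our own actions are part of the history and may evolve in any way. This includes the stochastic Bayesian games of Albrecht et al. (2016). An *instance* is a specification of all these elements.

**Definition 1.** With $\mathrm{TV}(p,q)=\frac12\sum_b|p(b)-q(b)|$, the *error* of type $k$ is
$$e_k=\frac1T\sum_{t=0}^{T-1}\mathrm{TV}(p_t,q_t^k).$$

The error bounds the average amount by which the type mispredicts any one-step expected payoff with values in $[0,1]$. It cannot be estimated. An agent who draws all its actions in advance from a fair coin, and then plays them deterministically, produces the same data as one who randomises in each round. We therefore ask only for a good selection.

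### 3.2. Rules Based on Scores

**Definition 2.** A *rule with $r$ scores* is given $H^T$, the number of types, and a random seed independent of $H^T$. It proceeds in $r$ stages. In each stage it chooses real-valued functions $z_1,\dots,z_K$ on the set of all types, based on everything it has seen. It is then told how the numbers $z_1(\theta_1),\dots,z_K(\theta_K)$ are ordered, including ties. Finally it outputs an index $\hat k$. The rule is *deterministic* if it ignores the seed.

The rule has no other access to the types. The functions need only be measurable, and each may inspect its type on every possible history. We reveal rankings rather than exact values because one real number can encode an entire type.

**Example 1.** A weighted sum of any number of scores is one score. Drawing a type from a posterior $\Pr(\theta_k\mid H^T)\propto P(\theta_k)L(H^T\mid\theta_k)$ also takes one score, whatever the likelihood $L$: divide these weights by independent standard exponential variables and take the largest. This covers product and sum posteriors as well as loss-based posteriors (Bissiri et al., 2016). With two types, a rule can also read one bit computed from either type in each stage, so our lower bounds apply to arbitrary functions of $r$ such bits.

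**Definition 3.** A rule is *$(\varepsilon,\sigma,\delta)$-accurate* if, in every instance with $m$ actions, $T$ rounds and at most $K$ types,
$$\mathbb P\big(\min_k e_k\le\varepsilon\ \text{ and }\ e_{\hat k}>\sigma\big)\le\delta .$$
We write $\sigma^*$ for the infimum of the $\sigma$ for which such a rule with $r$ scores exists. The rule may depend on all these parameters.

Our main result is the following.

**Theorem 1.** Let $m,K\ge2$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/10]$. Suppose that
$$r\ge C\log\frac K\delta,\qquad T\ge \frac{C}{\varepsilon^2}\log\frac{K\log(2m)}{\varepsilon\delta}.\tag{1}$$
Then
$$c\left(\varepsilon+\sqrt\varepsilon\Big(\frac{\log(1/\delta)}r\Big)^{1/4}\right)\le\sigma^*\le C\left(\varepsilon+\sqrt\varepsilon\Big(\frac{\log(K/\delta)}r\Big)^{1/4}\right).$$

*Proof.* Combine Theorems 2 and 3 below. □

The bounds match for fixed $K$, and they match with absolute constants whenever $K\le1/\delta$. In the latter case, for $T$ as in (1) and $C\varepsilon\le\sigma\le c\sqrt\varepsilon$, Theorems 2 and 3 show that the least number of scores of an $(\varepsilon,\sigma,\delta)$-accurate rule is
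$$\Theta\Big(\frac{\varepsilon^2}{\sigma^4}\log\frac1\delta\Big).$$

## 4. Voting on Corrected Likelihoods

A likelihood computed on $n$ random rounds is affected by an error of $\varepsilon$ with probability about $n\varepsilon$. It should separate two types at distance $\sigma$ with an advantage of about $\sigma\sqrt n$. Balancing the two suggests a net advantage of order $\sigma^2/\varepsilon$, which $\varepsilon^2/\sigma^4$ votes would detect. However, ordinary likelihoods make poor voters.

**Example 2.** Let the true type choose two actions with probabilities $(0.9,0.1)$, and let a second type predict $(1,0)$. On one random round, the second type has the higher likelihood with probability $0.9$. More votes only make the wrong choice more certain.

The log-likelihood favours the truth in the mean, whereas a vote depends on the median. We repair this by subtracting a random term which has the same mean for every type.

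### 4.1. The Algorithm

In this section, we replace every prediction $q$ by $(1-\varepsilon)q+\varepsilon/m$ and keep the notation $q_t^k$. This moves each prediction by at most $\varepsilon$ in total variation. The errors $e_k$ still refer to the original types.

**Definition 4.** Let $n\ge1$ and $s>0$. Draw the following independently:

- Poisson variables $N_0,\dots,N_{T-1}$ with mean $n/T$;
- for each round $t$ and action $b$, a Poisson process $\Pi_{t,b}$ on $(0,1)$ with rate $n/T$;
- centred Cauchy variables $\chi_1,\dots,\chi_K$ with scale $s/2$.

With $\log^+x=\max\{0,\log x\}$, the *corrected likelihood* of type $k$ is
$$z_k=\sum_tN_t\log q_t^k(a_t)-\sum_{t,b}\ \sum_{v\in\Pi_{t,b}}\log^+\frac{q_t^k(b)}v+\chi_k.\tag{2}$$

A point $v\in\Pi_{t,b}$ with $v<q_t^k(b)$ is a simulated occurrence of action $b$ under type $k$. The subtracted term has mean $n$ for every type. Algorithm 1 combines these scores by the maximin voting rule. It uses the constant $C_0=15/c_1$, with $c_1$ from Lemma 1 below.

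---
**Algorithm 1** Voting on corrected likelihoods

**Input:** history $H^T$; types $\theta_1,\dots,\theta_K$

**Parameters:** $\varepsilon$, $\delta$, $r$

1. Set $\kappa=\sqrt{\log(K/\delta)/r}$, $\ n=\max\{1,\kappa/\varepsilon\}$, $\ s=C_0n\varepsilon$.
2. Rank the types $r$ times by (2), with fresh randomness each time.
3. Let $M_{jk}$ be the average of $\operatorname{sign}(z_j-z_k)$ over the $r$ rankings.
4. **Return** an index $j$ which maximises $\min_{k\ne j}M_{jk}$.
---

### 4.2. The Advantage of a Correct Type

Since $\chi_j-\chi_k$ is Cauchy with scale $s$,
$$\mathbb E\operatorname{sign}(x+\chi_j-\chi_k)=g(x):=\frac2\pi\arctan\frac xs .$$
Given the history, the remainder of $z_j-z_k$ is compound Poisson: it is the sum of the points of a Poisson process on $\mathbb R$. We call the intensity $\nu$ of this process its *jump measure*. For $y,h>0$, define
$$\nu^+(y)=\nu((y,\infty)),\qquad\nu^-(y)=\nu((-\infty,-y)),\qquad\Gamma(h)=\int_0^h(\nu^+-\nu^-)(y)\,dy .$$

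**Lemma 1.** There is an absolute constant $c_1\in(0,1)$ with the following property. Let $D$ be compound Poisson with a finite jump measure $\nu$ of bounded support, such that
$$\nu^+\ge\nu^-\qquad\text{and}\qquad\int_0^hy\,\nu^-(y)\,dy\le\Gamma(h)\quad\text{for all }h>0.\tag{3}$$
Then $\mathbb Eg(D)\ge0$. If moreover $s\le1$ and $\Gamma(s)\ge s^2/2$, then $\mathbb Eg(D)\ge c_1s$.

*Proof.* See Appendix A. The idea is that $D$ dominates a symmetric variable, and that at the scale $h$ at which this variable fluctuates, the excess has mean of order $h^2$. The slope of $g$ at that scale is of order $s/h^2$. □

Fix a history and two types $j,k$. Write $q_t=q_t^j$, $q'_t=q_t^k$, and
$$\lambda_t(b)=\log\frac{q_t(b)}{q'_t(b)},\qquad d_{jk}=\frac1T\sum_t\mathrm{TV}(q_t,q'_t).$$
Let $\hat D$ be $z_j-z_k$ without its Cauchy terms. The observed actions contribute to $\hat D$ a Poisson($n$) number of independent copies of $\lambda_t(a_t)$, with $t$ uniform. Let $D$ be defined in the same way, except that each copy is replaced by $\lambda_t(b)$, with $t$ uniform and $b\sim q_t$. Thus $D$ describes the comparison when type $j$ is exactly right.

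**Lemma 2.** Let $s\le1$. Then $\mathbb Eg(D)\ge0$, and $\mathbb Eg(D)\ge c_1s$ if $d_{jk}\ge s/\sqrt n$.

*Proof.* The jump measure of $D$ is $n/T$ times a sum of contributions, one for each pair $(t,b)$. Write $q=q_t(b)$, $q'=q_t'(b)$ and $\ell=|\log(q/q')|$. The contribution consists of mass $q$ at $\log(q/q')$, together with the image of Lebesgue measure on $(0,1)$ under
$$v\mapsto\log^+(q'/v)-\log^+(q/v).$$
Its tails vanish for $y\ge\ell$. For $0<y<\ell$ they are as follows.

| case | upper tail | lower tail |
|---|---|---|
| $q>q'$ | $q$ | $qe^{-y}$ |
| $q<q'$ | $q'e^{-y}=qe^{\ell-y}$ | $q$ |

The upper tail dominates in both cases. In the first case, the difference is $e^y-1\ge y$ times the lower tail. In the second case, the difference is at least $q(\ell-y)$, and $\int_0^u(\ell-y)\,dy\ge\int_0^uy\,dy$ for $u\le\ell$. Summing over $(t,b)$ gives (3).

In the second case, the difference of the tails equals $(q'e^{-y}-q)^+\ge q'-q-q'y$ for every $y>0$. Summing these terms gives
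$$\nu^+(y)-\nu^-(y)\ge n(d_{jk}-y).$$
If $d_{jk}\ge s/\sqrt n$, integration over $[0,s/\sqrt n]\subseteq[0,s]$ yields $\Gamma(s)\ge s^2/2$. Now apply Lemma 1. □

### 4.3. Accuracy Against Arbitrary Behaviours

**Theorem 2.** Under the assumptions of Theorem 1, Algorithm 1 is $(\varepsilon,\sigma,\delta)$-accurate with
$$\sigma=3\varepsilon+C_0\max\{\varepsilon,\sqrt{\varepsilon\kappa}\}.$$

*Proof.* If $\varepsilon>1/C_0$, then $\sigma>1$ and there is nothing to prove. Otherwise, (1) with $C\ge C_0^2$ gives $\varepsilon\le s\le1$.

*Fluctuations of the history.* For each ordered pair of types and each $u\in\mathbb R$, put
$$R(u)=\frac1T\sum_t\Big(g(u+\lambda_t(a_t))-\sum_bp_t(b)\,g(u+\lambda_t(b))\Big).$$
We claim that, with probability at least $1-\delta/2$,
$$|R(u)|\le\varepsilon\quad\text{for all pairs and all }u.\tag{4}$$

We have $|\lambda_t|\le\Lambda:=\log(m/\varepsilon)$. If $|u|\ge\Lambda+1/\varepsilon$, all values of $g$ in $R(u)$ lie in an interval of length $\varepsilon$, so (4) holds. On the remaining range, $R$ is $(2/\varepsilon)$-Lipschitz. It therefore suffices to have $|R|\le\varepsilon/2$ on a grid of spacing $\varepsilon^2/4$, which has $O(\varepsilon^{-3}\log(2m))$ points.

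For fixed $u$, the summands of $R(u)$ are martingale differences with conditional range at most 2. The Azuma–Hoeffding inequality gives $\mathbb P(|R(u)|>\varepsilon/2)\le2e^{-T\varepsilon^2/8}$. A union bound and (1) prove the claim.

*Error of the best type.* Fix a history which satisfies (4), and a type $j$ with $e_j\le\varepsilon$. Its smoothed predictions have average error at most $2\varepsilon$. Since $|g|\le1$, for every $k$ and $u$,
$$\Big|\frac1T\sum_t\Big(g(u+\lambda_t(a_t))-\sum_bq_t(b)\,g(u+\lambda_t(b))\Big)\Big|\le\varepsilon+4\varepsilon .$$
Pass from $\hat D$ to $D$ by replacing one copy at a time, conditioning on the sum $u$ of all other terms. There are $n$ copies in expectation, so
$$|\mathbb Eg(\hat D)-\mathbb Eg(D)|\le5n\varepsilon .$$

*Fluctuations of the vote.* Given the history, the $r$ rankings are independent, and $\mathbb EM_{jk}=\mathbb Eg(\hat D)$. By Hoeffding's inequality, all margins are within $2\kappa\le2n\varepsilon$ of their means, except with probability $K^2e^{-2r\kappa^2}=\delta^2\le\delta/2$.

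On this event, Lemma 2 gives $M_{jk}\ge-7n\varepsilon$ for every $k\ne j$. If $d_{jk}\ge s/\sqrt n$, it also gives
$$M_{kj}=-M_{jk}\le-c_1s+7n\varepsilon=-8n\varepsilon .$$
Such a type $k$ has a smaller worst margin than $j$ and is not returned. Hence
$$e_{\hat k}\le3\varepsilon+s/\sqrt n=3\varepsilon+C_0\varepsilon\sqrt n=\sigma.\qquad□$$

Note that the algorithm chooses its scores independently and without adaptation. The number of actions enters only through a doubly logarithmic term in the required length of the interaction.

## 5. Limits of Randomised Scores

Could better scores, or a better way of combining them, improve on the fourth root? We now show that they cannot, however long the interaction lasts.

**Theorem 3.** Let $m,K\ge2$, $r\ge1$, $\varepsilon\in(0,1)$, $\delta\in(0,1/10]$ and $T\ge C\varepsilon^{-1}\log(1/\delta)$. Every $(\varepsilon,\sigma,\delta)$-accurate rule with $r$ scores satisfies
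$$\sigma\ge\max\left\{\varepsilon,\ \frac{\sqrt\varepsilon}{126}\min\Big\{1,\frac{\log(1/\delta)}r\Big\}^{1/4}\right\}.$$

The instances in the proof have two types, use two actions, and involve only behaviours which depend on time alone. There is one state and our agent has one action, so the history is just $(a_t)$. We will imagine the two types as being held by two parties, and hide the identity of the accurate type in the sign of a weak correlation between their inputs.

### 5.1. Scores as Communication

**Lemma 3.** Fix the history and seed of a rule with $r$ scores. Two parties hold inputs from finite sets, which determine $\theta_1$ and $\theta_2$, respectively. Let $\mu$ be a product distribution of full support on the pairs of inputs. There is a deterministic protocol with at most $9^{20r}$ transcripts which either announces the output of the rule or gives up, and which gives up with $\mu$-probability at most $1/10$.

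*Proof.* The inputs consistent with a partial transcript form a product set. Under $\mu$, they therefore remain independent given the transcript.

Suppose that the current stage compares $z_1(\theta_1)$ with $z_2(\theta_2)$. Take a median of $z_1(\theta_1)$ under the current conditional law. In one *step*, each party reports whether its number is below, equal to, or above this median. The comparison remains undecided only if both are below or both are above. By independence, this has conditional probability at most $1/2$.

Repeat until the comparison is decided, and then move to the next stage. The expected total number of steps is at most $2r$. Give up if the rule has not finished after $20r$ steps, and apply Markov's inequality. □

Now let $(\xi_t,\zeta_t)$, $t<T$, be independent pairs of uniform signs with $\mathbb E\xi_t\zeta_t=\rho$. One party sees $\xi$ and the other sees $\zeta$. We write $\mathbb P_\rho$ for the resulting law.

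We use the following result of Hadar et al. (2019). For every $T$, if a deterministic interactive protocol has at most $N$ transcripts, and $Q_\rho$ is the law of its transcript, then
$$\mathrm{KL}(Q_\rho\,\|\,Q_0)\le\rho^2\log N.\tag{5}$$
We need the divergence in the other direction. It follows by shifting the correlation, a device also used by these authors. Let $\mathrm{kl}$ denote the divergence between two Bernoulli laws.

**Lemma 4.** Consider a protocol with public randomness which has at most $N$ transcripts for each value of that randomness. If an event $B$ is determined by the transcript and the public randomness, and $|\rho|\le1/2$, then
$$\mathrm{kl}\big(\mathbb P_0(B)\,\|\,\mathbb P_\rho(B)\big)\le4\rho^2\log N.$$

*Proof.* Before running the protocol, use public coins to select each coordinate with probability $|\rho|$. Overwrite each selected coordinate by $(\omega,\operatorname{sign}(\rho)\omega)$, where $\omega$ is a fresh public uniform sign. This turns correlation $0$ into $\rho$, and correlation $\rho'=-\rho/(1-|\rho|)$ into $0$. Apply (5) with $\rho'$ for each value of all public coins, average, and use the data processing inequality. □

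### 5.2. Hiding the Accurate Type

Let the two actions be $\pm1$. We identify a distribution with its mean, so that $\mathrm{TV}(x,y)=|x-y|/2$. Fix $h\in(0,1/4]$ and a power of two $n\ge2$, and put $d=h/n$. The predictions $x$ and $y$ of the two types will lie in $\{0,d,\dots,h\}$.

Consider the intervals obtained from the *root* $[0,h]$ by repeated halving, down to the *leaves* of length $d$. The $n-1$ intervals which are not leaves are called *inner*. An inner interval $I$ has an upper half $I^+$ and a lower half $I^-$. Define symmetric weights by

- $w(x,y)=n$ if $x,y$ are the two endpoints of a leaf;
- $w(x,y)=1$ if $x,y$ are the two endpoints of an inner interval;
- $w(x,x)=1$ if $x$ is the midpoint of an inner interval;

and $w=0$ otherwise. Their sum over ordered pairs is $W=2n^2+3(n-1)\in[2n^2,3n^2]$.

Put $F(x,y)=w(x,y)(x-y)/2$, except at the root, where $F(0,h)=-F(h,0)=h-d$. Define two laws for one round by
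$$P_\pm(x,y,a)=\frac1{2W}\Big[w(x,y)\Big(1+a\,\frac{x+y}2\Big)\pm aF(x,y)\Big].\tag{6}$$

Under $P_+$, the conditional mean of $a$ given $(x,y)$ equals $x$, except on the two root pairs, where it differs from $x$ by at most $3h/2$. Under $P_-$, the same holds with $y$ in place of $x$. All conditional means lie in $[-1,1]$, so these are probability laws.

**Lemma 5.** Let two parties hold uniform signs $\xi$ and $\zeta$ with correlation $\rho$. Using public randomness and no communication, they can generate $(x,y,a)$ such that $a$ is determined by the public randomness, the first party knows $x$, and the second party knows $y$. The procedure does not depend on $\rho$, and it produces $P_\pm$ when $\rho=\pm4h$.

*Proof.* Write $\mathbf 1_u$ for the unit mass at $u$. For an interval $I$, put
$$F_I=\mathbf 1_{(\max I,\min I)}-\mathbf 1_{(\min I,\max I)},\qquad\partial I=\mathbf 1_{\max I}-\mathbf 1_{\min I}.$$
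For inner $I$ of length $|I|$, let $f_I=(h+|I|)/2-d\in[0,h]$. Then
$$F=\sum_{I\text{ inner}}f_I\,(F_{I^+}+F_{I^-}-F_I)=\sum_{I\text{ inner}}f_I\,(\partial I^+\otimes\partial I^--\partial I^-\otimes\partial I^+).\tag{7}$$
To check the first equality, compare the coefficients of each $F_J$. A leaf receives $h/2=nd/2$. An inner interval $J$ other than the root receives $f_{\text{parent}(J)}-f_J=|J|/2$. The root receives $-(h-d)$. The second equality follows by expanding the products.

For inner $I$ and signs $o,\xi,\zeta$, define a pair $(x,y)$ as follows. If $o=1$, assign $I^+$ to $x$ and $I^-$ to $y$. If $o=-1$, assign them the other way round. Then $x$ is the upper or lower endpoint of its half according to $\xi=\pm1$, and $y$ is determined likewise by $\zeta$.

Over all choices of $(I,o,\xi,\zeta)$, each pair $(x,y)$ arises at most $2w(x,y)$ times. By (7),
$$W P_\pm=S+\sum_{I,o,a,\xi,\zeta}\frac18\big(1\pm4\,a\,o\,f_I\,\xi\zeta\big)\,\mathbf 1_{(x,y,a)},\tag{8}$$
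where $S$ does not depend on the sign $\pm$. Moreover,
$$S(x,y,a)\ge w(x,y)\Big(\frac{1-h}2-\frac14\Big)\ge0 .$$

The public randomness now does one of two things. With probability $S(x,y,a)/W$, it prescribes the triple $(x,y,a)$. With probability $1/(2W)$ each, it prescribes $(I,o,a)$ and draws a sign $\omega$ with mean $a\,o\,f_I/h$. In the latter case, the parties choose their endpoints using $\xi$ and $\omega\zeta$. These are uniform signs with correlation $\rho\,a\,o\,f_I/h$, which gives (8) for $\rho=\pm4h$. □

### 5.3. Proof of the Lower Bound

*Proof of Theorem 3.* Two types which both have error $\varepsilon$ show that $\sigma\ge\varepsilon$. Put
$$L=\log(1/\delta),\qquad\kappa=\min\{1,L/r\}^{1/2},\qquad h=\kappa/320 .$$
It suffices to show $\sigma\ge\sqrt{h\varepsilon}/7$. This is clear if $h\le\varepsilon$. So let $h>\varepsilon$, and suppose that $\sigma<\sqrt{h\varepsilon}/7$. Choose a power of two $n$ with $\sqrt{h/\varepsilon}\le n<2\sqrt{h/\varepsilon}$.

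*The instances.* Draw $T$ independent rounds from $P_+$, or from $P_-$. The sequences $(x_t)$ and $(y_t)$ define $\theta_1$ and $\theta_2$. The conditional laws of $a_t$ given $(x_t,y_t)$ define the true type. Given the two sequences, the actions are a run of this instance. Call $\theta_1$ good and $\theta_2$ bad under $P_+$, and conversely under $P_-$.

The error of the good type in one round has mean at most
$$\frac2W\cdot\frac{3h}4\le\frac{3h}{4n^2}\le\frac{3\varepsilon}4.$$
A round uses a leaf with probability $2n^2/W\ge2/3$, and the bad type then has error $d/2>\sqrt{h\varepsilon}/4$.

By Chernoff's bound and the assumption on $T$, with probability at least $1-\delta$ the good type has error at most $\varepsilon$ and at least $4T/7$ rounds use leaves. The bad type then has error above $\sigma$. By accuracy, the rule outputs the bad type with probability at most $2\delta$, under either sign.

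*The protocol.* Generate the rounds by Lemma 5, and treat the seed as public. The public randomness then fixes the history and the seed. Run the protocol of Lemma 3, with $\mu$ uniform on the pairs of sign vectors.

For some $k\in\{1,2\}$, the event $B$ that the protocol announces $k$ satisfies $\mathbb P_0(B)\ge0.45$. Choose $\rho=\pm4h$ so that $k$ is bad. Then $\mathbb P_\rho(B)\le2\delta\le0.2$. Using $\mathrm{kl}(\alpha\|\beta)\ge2(\alpha-\beta)^2$ and $\mathrm{kl}(\alpha\|\beta)\ge\alpha\log(1/\beta)-\log2$, we obtain
$$\mathrm{kl}\big(\mathbb P_0(B)\|\mathbb P_\rho(B)\big)\ge\max\Big\{\frac18,\ 0.45L-1.45\log2\Big\}\ge\frac L{25}.$$
For the last inequality, use the first term when $L\le3$ and the second otherwise. On the other hand, Lemma 4 bounds this divergence by
$$4\Big(\frac\kappa{80}\Big)^2\cdot20r\log9<0.03\,\kappa^2r\le0.03\,L,$$
which is a contradiction. □

By Example 1, the case $r=1$ applies to every posterior formed from a prior and a likelihood. No choice of likelihood allows a type drawn from such a posterior to guarantee error $o(\sqrt\varepsilon)$ with probability $9/10$.

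## 6. Deterministic Scores

Algorithm 1 relies on a seed which the other agent cannot anticipate. We now show that, without such a seed, combining a sublinear number of scores gives no asymptotic benefit. The common limit is described by a problem with a single round.

**Definition 5.** A *twin* is a random triple $(p,x,y)\in\Delta(A)^3$ such that, when $a$ is drawn from $p$ given the triple, $(x,a)$ and $(y,a)$ have the same law. Let
$$\Psi_m(\varepsilon)=\sup\big\{\mathbb E\,\mathrm{TV}(p,y):\ (p,x,y)\text{ is a twin},\ \mathbb E\,\mathrm{TV}(p,x)\le\varepsilon\big\}.$$

**Theorem 4.** Fix $m\ge2$, $\varepsilon\in(0,1)$ and $\gamma>0$, and write $\Psi=\Psi_m(\varepsilon)$.

(i) There is a continuous function $\phi$ on $\Delta(A)\times A$ such that maximising the single score $\sum_t\phi(q_t^k,a_t)$ is $(\varepsilon,\Psi+\gamma,\delta)$-accurate whenever $T\ge C'\log(2K/\delta)$. Here $C'$ depends only on $m,\varepsilon,\gamma$.

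(ii) For each $T$, let a deterministic rule with $r_T=o(T)$ scores be given. There are instances with two types in which, with probability tending to 1, one type has error at most $\varepsilon$ and the selected type has error above $\Psi-\gamma$.

*Proof.* (i) Let $\mathcal C$ be the set of laws of $(p,x,y)$ with $\mathbb E\,\mathrm{TV}(p,x)\le\varepsilon$ and $\mathbb E\,\mathrm{TV}(p,y)\ge\Psi+\gamma$. If it is empty, any $\phi$ will do. Otherwise it is convex, weakly compact, and contains no twin.

The signed measures $\mathrm{law}(x,a)-\mathrm{law}(y,a)$ arising from $\mathcal C$ thus form a weak-* compact convex set which excludes zero. By separation, there are a continuous $\phi$ and $\beta>0$ such that
$$\mathbb E[\phi(x,a)-\phi(y,a)]\ge\beta\quad\text{on }\mathcal C.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the score of every type $k$ is within $\beta T/3$ of $\sum_t\sum_bp_t(b)\phi(q_t^k,b)$. If $e_j\le\varepsilon$ and $e_k>\Psi+\gamma$, then the empirical law of $(p_t,q_t^j,q_t^k)$ belongs to $\mathcal C$. Hence $j$ has a higher score than $k$.

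(ii) *Preparing a twin.* Mixing a nearly optimal twin with one in which $p=x=y$, we obtain a twin with $\mathbb E\,\mathrm{TV}(p,x)<\varepsilon$ and $\mathbb E\,\mathrm{TV}(p,y)>\Psi-\gamma$. Round $x$ and $y$ to a fine finite grid $G$ by the same map. Then replace each of them, independently and with a small probability, by a uniform element of $G$. The result is a twin such that, for some $\eta>0$,
$$\mathbb E\,\mathrm{TV}(p,x)\le\varepsilon-2\eta,\qquad\mathbb E\,\mathrm{TV}(p,y)\ge\Psi-\gamma+3\eta .$$
Given any action $a$ of positive probability, $x$ and $y$ have a common law $\mu_a$, and every pair in $G^2$ has probability at least some $\alpha>0$.

Draw $T$ independent copies. Regard $X=(x_t)$ and $Y=(y_t)$ as types in a game whose history is $(a_t)$.

*The rule errs with subexponential probability.* Condition on the actions, and let $\mu=\bigotimes_t\mu_{a_t}$. Apply Lemma 3 to $\mu\otimes\mu$ and take the most likely transcript which does not give up. This yields sets $U,V\subseteq G^T$ with $\mu(U),\mu(V)\ge e^{-o(T)}$, such that the output of the rule is constant on $U\times V$.

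By the bounded differences inequality, the expected Hamming distance from $X$ to $U$ is at most
$$\sqrt{\tfrac T2\log(1/\mu(U))}=o(T).$$
The same holds for $Y$ and $V$. With probability at least $1/2$, the pair $(X,Y)$ is therefore within $\ell=o(T)$ coordinates of $U\times V$.

Changing $\ell$ coordinates multiplies the probability of a point by at least $\alpha^\ell$, and a Hamming ball of radius $\ell$ has $e^{o(T)}$ points. Hence $(X,Y)\in U\times V$ with probability at least $e^{-o(T)}$. The same argument applies to $(Y,X)$, and all estimates are uniform in the actions.

If the constant output is 2, the rule selects $Y$ when $(\theta_1,\theta_2)=(X,Y)\in U\times V$. If it is 1, the rule selects $Y$ when $(\theta_1,\theta_2)=(Y,X)\in U\times V$. Averaging over the actions, for one of the two orders the rule selects $Y$ with probability at least $e^{-o(T)}$. Fix this order.

*The other agent makes the error certain.* By Hoeffding's inequality, the averages of $\mathrm{TV}(p_t,x_t)$ and $\mathrm{TV}(p_t,y_t)$ are within $\eta$ of their means, except with probability $4e^{-2\eta^2T}$. We can therefore fix a sequence $(p_t,x_t,y_t)$ with such averages for which the set $B$ of action sequences leading to $Y$ has probability at least $e^{-o(T)}$ under $\bigotimes_tp_t$.

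Let the true type play according to $\bigotimes_tp_t$ conditioned on $B$, and let $\tilde p_t$ be its conditional action probabilities. The rule now selects $Y$ surely. The conditioned law has divergence $o(T)$ from $\bigotimes_tp_t$. By the chain rule, Pinsker's inequality and Jensen's inequality,
$$\mathbb E\,\frac1T\sum_t\mathrm{TV}(\tilde p_t,p_t)\le\sqrt{\frac{o(T)}{2T}}\to0 .$$
With probability tending to 1, this average is at most $\eta$. The error of $X$ is then at most $\varepsilon$, and that of $Y$ is at least $\Psi-\gamma+\eta$. □

It remains to find the size of the common limit.

**Proposition 1.** For all $m\ge2$ and $\varepsilon\in(0,1)$,
$$c\min\{1,\sqrt{\varepsilon\log m}\}\le\Psi_m(\varepsilon)\le\min\{1,\sqrt{\varepsilon\log(m+1)}\}.$$

*Proof.* For the upper bound, put
$$J(p,q)=\sum_b\Big(p(b)+\frac1m\Big)\log\frac{p(b)+1/m}{q(b)+1/m}.$$
Every twin satisfies $\mathbb EJ(p,x)=\mathbb EJ(p,y)$. Pinsker's inequality gives $J\ge\mathrm{TV}^2$. The function $J$ is jointly convex, vanishes on equal point masses, and equals $\log(m+1)$ on distinct ones. An optimal coupling of $p$ and $q$ therefore gives $J\le\mathrm{TV}\cdot\log(m+1)$. Hence $(\mathbb E\,\mathrm{TV}(p,y))^2\le\varepsilon\log(m+1)$.

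For the lower bound, we use Theorem 2 of Neyman (2013). It states that for $m'\le2^n$ there is a martingale $M_0,\dots,M_n$ of distributions on $m'$ points with
$$\sum_{i=1}^n\mathbb E\|M_i-M_{i-1}\|_1\ge c\sqrt{n\log m'}.$$
Take $n=\lfloor1/\varepsilon\rfloor$ and $m'=\min\{m,2^n\}$, and draw $i$ uniformly from $\{0,\dots,n\}$. Put $(p,x,y)=(M_i,M_i,M_{i-1})$ if $i\ge1$, and $(p,x,y)=(M_n,M_0,M_n)$ if $i=0$.

By the martingale property, both $(x,a)$ and $(y,a)$ have the law of $(M_j,b)$ with $j$ uniform and $b\sim M_j$. This is therefore a twin. It satisfies $\mathbb E\,\mathrm{TV}(p,x)\le1/(n+1)\le\varepsilon$ and $\mathbb E\,\mathrm{TV}(p,y)\ge c\sqrt{n\log m'}/(2n+2)$, which gives the claim. □

The contrast with Theorem 2 is largest when there are many actions. If $m\ge e^{1/\varepsilon}$, then $o(T)$ deterministic scores cannot guarantee an error below an absolute constant as $T\to\infty$. For fixed $K$ and $\delta$, a constant number of privately randomised scores guarantees $O(\sqrt\varepsilon)$.

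## 7. Conclusion

Imperfect scores can be combined to select a type whose error is within a constant factor of a known bound $\varepsilon$ on the best error. For a fixed number of types and fixed confidence, this takes $\Theta(\varepsilon^{-2})$ scores, and fewer scores follow a fourth-root law. A vote among corrected likelihoods attains this law against arbitrary behaviours. In long interactions, the gain from a bounded number of scores depends on private randomisation, since an adaptive agent can otherwise steer all of them at negligible cost.

Several questions remain. We have not determined whether the factor $(\log K)^{1/4}$ in the upper bound is needed, and our constants are far from practical. Algorithm 1 requires $\varepsilon$ as a parameter, and it would be useful to adapt to it. Finally, our guarantees concern the accuracy of a type along the interaction so far. Using them for planning requires a link between past and future behaviour, or an online version of the vote.

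## Appendix A. Proof of Lemma 1

*Proof.* For $0<u<\nu(\mathbb R)$, let $\alpha(u)$ and $\beta(u)$ be the Lebesgue measures of $\{y>0:\nu^-(y)>u\}$ and $\{y>0:\nu^+(y)>u\}$, respectively. Then $0\le\alpha\le\beta$, and the sets $\{\alpha>y\}$ and $\{\beta>y\}$ have measures $\nu^-(y)$ and $\nu^+(y)$.

Let $\Pi_1,\Pi_2$ be independent Poisson processes of unit rate on $(0,\nu(\mathbb R))$. We may realise $D$, together with a symmetric variable $S\le D$, as
$$D=\sum_{u\in\Pi_1}\beta(u)-\sum_{u\in\Pi_2}\alpha(u),\qquad S=\sum_{u\in\Pi_1}\alpha(u)-\sum_{u\in\Pi_2}\alpha(u).$$
Since $g$ is odd and increasing, $\mathbb Eg(D)\ge\mathbb Eg(S)=0$.

Now assume $s\le1$ and $\Gamma(s)\ge s^2/2$. As $\Gamma$ is continuous and bounded, there is $h\ge s$ with $\Gamma(h)=h^2/40$. Put
$$\psi=\min\{\beta,h\}-\min\{\alpha,h\},\qquad Z=\sum_{u\in\Pi_1}\psi(u).$$
Then $0\le\psi\le h$, and
$$D\ge S+Z,\qquad\mathbb EZ=\Gamma(h),\qquad\operatorname{Var}Z\le h\,\Gamma(h).$$

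We bound the probability of a point with $\alpha>h$ by the expected number of such points, and apply Chebyshev's inequality to the rest of $S$. With (3), this gives
$$\mathbb P(|S|>h)\le\frac2{h^2}\int\min\{\alpha,h\}^2\,du=\frac4{h^2}\int_0^hy\,\nu^-(y)\,dy\le\frac1{10}.$$

*Case $h\ge1000$.* Here $\Gamma(h)\ge25h$, so Chebyshev's inequality gives $\mathbb P(Z<2h)\le25/23^2<1/20$. Thus $D\ge h$ with probability at least $0.85$. Since $g(h)>0.99$, we obtain $\mathbb Eg(D)>1/2\ge s/2$.

*Case $h<1000$.* Here $\mathbb EZ\le25h$, so $\mathbb P(Z>100h)\le1/4$. Let $B=\{|S|\le2h,\ Z\le101h\}$. On this event,
$$g(S+Z)-g(S)\ge Z\,g'(103h)\ge\frac{sZ}{20000\,h^2}.$$

Mecke's formula (Last and Penrose, 2017) states that $\mathbb E\sum_{u\in\Pi_1}f(u,\Pi_1)=\int\mathbb Ef(u,\Pi_1\cup\{u\})\,du$ for measurable $f\ge0$. We apply it given $\Pi_2$. Since $\psi(u)>0$ implies $\alpha(u)<h$,
$$\begin{aligned}\mathbb E[Z\,\mathbf 1_B]&=\int\psi(u)\,\mathbb P\big(|S+\alpha(u)|\le2h,\ Z+\psi(u)\le101h\big)\,du\\&\ge\Gamma(h)\,\mathbb P(|S|\le h,\ Z\le100h)\ \ge\ \frac{h^2}{80}.\end{aligned}$$
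Outside $B$ we still have $g(S+Z)\ge g(S)$. Therefore $\mathbb Eg(D)\ge s/(1.6\cdot10^6)$, and the lemma holds with $c_1=1/(1.6\cdot10^6)$. □
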